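\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{mainI}{Main Theorem I}
\newtheorem*{mainII}{Main Theorem II}
\newtheorem*{mainIII}{Main Theorem III}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Classification of observation functions admitting finite-dimensional filters on complete Riemannian manifolds}
\author{Claude}
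\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infinite-dimensional estimation algebra does not rule out a finite-dimensional filter. This work studies the filter itself, for a smooth, non-explosive, non-degenerate diffusion on a connected manifold observed in independent white noise. We prove that if, for a single initial law, the conditional distribution lies in a finite-dimensional family during some time interval, then the gradients of the observation functions have constant inner products in the metric of the diffusion. No growth, reversibility or completeness assumption is needed, and the result extends to H\"ormander diffusions with full support. For unit diffusion on Euclidean space, the observation must therefore be affine, whatever the drift. On a complete manifold the condition says that the observation is an affine function of a Riemannian submersion onto Euclidean space, and every such observation has a finite-dimensional filter for a suitable drift and initial law. In the complete case of maximal rank, only the systems of Kalman--Bucy, Bene\v{s} and Yau occur.
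\end{abstract}

\section{Introduction}

Nonlinear filtering asks for the conditional law of a hidden diffusion given noisy observations. Kalman and Bucy \cite{KB} showed that for linear Gaussian systems this law is described by finitely many statistics. In general its unnormalized version solves the Duncan--Mortensen--Zakai equation \cite{Zakai}, a stochastic partial differential equation, and a basic question is which systems still have a finite-dimensional filter. Bene\v{s} \cite{Benes} and Yau \cite{Yau94} found such systems with nonlinear drift, but their observation functions are affine. In the other direction, Hazewinkel, Marcus and Sussmann \cite{HMS} proved that Brownian motion observed through the cubic sensor has no finite-dimensional recursive filter for any non-constant statistic.

Much of the later work concerns the estimation algebra of Brockett, Clark and Mitter \cite{Brockett,Mitter}. For unit diffusion on $\R^n$, Ocone \cite{Ocone80} showed that the functions in a finite-dimensional estimation algebra are at most quadratic. The algebras of maximal rank were classified by Yau and his collaborators \cite{YauHu}. See \cite{KDY} for recent results in non-maximal rank and for Mitter's conjecture that the observations are affine. Kang, Salmon and Yau \cite{KSY} carried the theory over to manifolds. They proved that on a closed manifold the estimation algebra of a non-degenerate diffusion with non-constant observation is infinite-dimensional. They took this as evidence against finite-dimensional filters there, and suggested that finite-dimensional structure requires an observation that is blind to the topology.

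However, a filter with a given initial law can be finite-dimensional while the estimation algebra is infinite-dimensional. This happens already on $\R^3$, and on the hyperbolic plane it happens for an observation whose estimation algebra is infinite-dimensional for every drift (Remark~\ref{rem:examples}). A classification of finite-dimensional estimation algebras therefore cannot tell which observation functions admit a finite-dimensional filter. We address that question directly.

Let $M$ be a connected smooth $n$-manifold without boundary, and consider the model
\begin{equation}\label{eq:model}
\begin{aligned}
dX_t&=V_0(X_t)\,dt+\sum_{\alpha=1}^l V_\alpha(X_t)\circ dW^\alpha_t,\\
dY_t&=h(X_t)\,dt+dB_t,\qquad Y_0=0.
\end{aligned}
\end{equation}
Throughout the paper the vector fields $V_\alpha$ and the function $h\colon M\to\R^m$ are smooth, the standard Brownian motions $W,B$ and the initial state $X_0$ are independent, and $X$ does not explode. The law $\pi_0$ of $X_0$ is fixed but arbitrary, and $\pi_t$ is the law of $X_t$ given $(Y_s)_{s\le t}$. Put
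\[
L=V_0+\frac12\sum_{\alpha=1}^l V_\alpha^2,\qquad \Gamma(f_1,f_2)=\sum_{\alpha=1}^l (V_\alpha f_1)(V_\alpha f_2).
\]
We use two hypotheses.
\begin{itemize}
\item[(H1)] The smallest Lie algebra of vector fields that contains $V_1,\dots,V_l$ and is stable under brackets with $V_0$ spans every tangent space.
\item[(H2)] For every $t>0$, the law of $X_t$ has full support.
\end{itemize}
Both hold when $L$ is non-degenerate. In that case $L=\frac12\Delta_g+F$ for a Riemannian metric $g$ and a vector field $F$, and $\Gamma(f_1,f_2)=\langle\grad f_1,\grad f_2\rangle$.

We call the filter finite-dimensional if, at each time in some interval, $\pi_t$ lies with positive probability in a locally Lipschitz family of measures with a bounded number of parameters (Definition~\ref{def:fdf}). No recursion for the parameters is required. Our main result, proved in Section~\ref{sec:non}, is the following.

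\begin{mainI}
Assume (H1), (H2) and one of the following:
\begin{itemize}
\item[(a)] the filter is finite-dimensional;
\item[(b)] $M=\R^n$, the model has polynomial growth, and the single statistic $\pi_t(h)$ has a finite-dimensional recursive filter (Definition~\ref{def:rec}).
\end{itemize}
Then $\Gamma(f_1,f_2)$ is constant for all functions $f_1,f_2$ in the estimation algebra. In particular every $\Gamma(h^i,h^j)$ is constant. Moreover, every non-constant linear combination of the $h^i$ is unbounded above and below. If $L=\frac12\Delta+F$ on Euclidean space, then $h$ is affine.
\end{mainI}

On complete manifolds this condition is exactly the right one.

\begin{mainII}
Let $(M,g)$ be connected and complete, and let $h\colon M\to\R^m$ be smooth. The following are equivalent.
\begin{enumerate}
\item For some smooth drift $F$ and some initial law, the diffusion generated by $\frac12\Delta_g+F$ does not explode and its filter is finite-dimensional.
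\item Every $\langle\grad h^i,\grad h^j\rangle$ is constant.
\item $h$ is the composition of a Riemannian submersion $\Phi\colon M\to\R^k$, for some $k\ge0$, with an injective affine map.
\end{enumerate}
In this case there is a diffeomorphism $M\cong\R^k\times N$ under which $\Phi$ is the first projection.
\end{mainII}

This gives a precise form, for filters, to the topological principle of \cite{KSY}. A connected manifold carries a complete non-degenerate model with a finite-dimensional filter and $k$ observation functions linearly independent modulo constants if and only if it is diffeomorphic to some $\R^k\times N$. For $k\ge1$ the only such surfaces are the plane and the cylinder.

We say that the model has \emph{maximal rank} if the differentials of the functions in its estimation algebra span the cotangent space at some point. This holds if $dh$ is injective somewhere, and so for every non-constant $h$ in dimension one. Here the drift can be determined too.

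\begin{mainIII}
Let $L=\frac12\Delta_g+F$ with $g$ complete, and let the model have maximal rank. For any given initial law, the filter is finite-dimensional if and only if $(M,g)$ is isometric to $\R^n$ and, in Euclidean coordinates, $h$ is affine, $F=\grad\psi+\Theta x$ with $\psi$ smooth and $\Theta$ a constant skew-symmetric matrix, and
\[
\eta=\dive F+|F|^2+|h|^2
\]
is a polynomial of degree at most two.
\end{mainIII}

These are the systems of Kalman--Bucy, Bene\v{s} and Yau, so the new part is necessity.

Several earlier works study nonexistence for the filter itself. Besides \cite{HMS}, the closest are those of Chaleyat-Maurel and Michel \cite{CMM}, Ocone \cite{Ocone88}, Ocone and Pardoux \cite{OP}, and L\'evine \cite{Levine}. Under regularity assumptions they give Lie algebraic criteria, which then have to be checked for the system at hand. Lemma~\ref{lem:rank} and Proposition~\ref{prop:fields} below are versions of their rank arguments and of Brockett's homomorphism principle, proved here without growth assumptions. A similar rank obstruction was recently used in quantum filtering \cite{Emerson}. Case (b) of Main Theorem I extends the conclusion of \cite{HMS}, for the statistic $h$, to all non-affine sensors and all drifts in unit-diffusion models of polynomial growth. It matters that the drift does not depend on the observations; otherwise nonlinear sensors are possible \cite{Brigo}.

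Like \cite{Ocone80,KSY}, we study the map $f\mapsto\Gamma(f,f)$ on the functions in the estimation algebra. Algebra alone leaves quadratic functions such as $x^2$ untouched. The new input is probabilistic: when the filter is finite-dimensional, these functions have all exponential moments, and their Laplace transform satisfies a transport inequality with an error controlled by entropy. This yields a maximum principle for a system of Riccati equations. We apply it on the exposed rays of the cone of nonnegative functions, which take the place of the critical points used in \cite{KSY}.

\section{Filtering equations on a smooth manifold}

\subsection{Preliminaries and notation}

Manifolds are second countable, and functions are identified with multiplication operators. Write $Qf=\Gamma(f,f)\ge0$ and $A=L-\frac12|h|^2$. Then
\begin{equation}\label{eq:brackets}
[A,f]=\Gamma(f,\cdot)+Lf,\qquad [[A,f_1],f_2]=\Gamma(f_1,f_2).
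\end{equation}
We have $Qf=0$ exactly when $V_1f=\dots=V_lf=0$. This is a linear condition, and when it holds $[A,f]$ is the function $Lf=V_0f$.

Every operator $\frac12\Delta_g+F$ can be written in the form of $L$ by means of an isometric embedding. It satisfies (H1) trivially and (H2) by the support theorem \cite{SV}.

\begin{definition}
The estimation algebra $\calE$ is the Lie algebra of differential operators generated by $A,h^1,\dots,h^m$. We write $\calI$ for the ideal of $\calE$ generated by the $h^i$, and $\F$ for the space of functions in $\calI$.
\end{definition}

The usual definition has the formal adjoint $A^*$ in place of $A$. The map $D\mapsto-D^*$ is an isomorphism between the two algebras, and they contain the same functions. Since $\calE=\R A+\calI$, we have $[\calE,\calE]\subset\calI$. By \eqref{eq:brackets}, $Qf\in\F$ for every function $f\in\calE$, and $Lf\in\F$ if in addition $Qf=0$.

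\subsection{The unnormalized filter}

For $u,v\in L^2(\R_+;\R^m)$ define
\[
S^v_t=\int_0^t v_s\cdot h(X_s)\,ds,\qquad
Z^u_t=\exp\Big(S^u_t-\frac12\int_0^t|h(X_s)|^2ds\Big),\qquad
\rho^u_t(a)=\EE[a(X_t)Z^u_t].
\]
However fast $h$ grows, we have the pathwise bounds
\begin{equation}\label{eq:bounds}
Z^u_t\le e^{\|u\|^2/2},\qquad |S^v_t|^qZ^u_t\le C\|v\|^q,\qquad |S^v_t|Z^u_t\le Z^{u+v}_t+Z^{u-v}_t,
\end{equation}
where $C$ depends only on $q$ and on a bound for $\|u\|$. So if $a(X_t)$ is integrable, $\rho^u_t(a)$ is smooth in $u$, with
\[
\partial_v\rho^u_t(a)=\EE[a(X_t)S^v_tZ^u_t].
\]

Fix $t$, let $\mathbf h$ be the path $(h(X_s))_{s\le t}$, and let $(v_i)$ be an orthonormal basis of $L^2([0,t];\R^m)$. Identify an observation path $y$ with the sequence $y_i=\int_0^tv_i\cdot dy$. Under Wiener measure these are independent standard Gaussians. For each $z\in L^2$ the series $\langle z,y\rangle=\sum_i\langle z,v_i\rangle y_i$ converges for almost every $y$. Given $X$, the path $Y$ is a Cameron--Martin shift of $B$. Hence the law of $Y$ is equivalent to Wiener measure, and Bayes' rule gives the Kallianpur--Striebel formula
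\begin{equation}\label{eq:KS}
\pi_t(a)=\frac{\rho^y_t(a)}{\rho^y_t(1)}\bigg|_{y=Y},\qquad
\rho^y_t(a)=\EE\Big[a(X_t)\,e^{\langle\mathbf h,y\rangle-\|\mathbf h\|^2/2}\Big].
\end{equation}
For $y_i=\langle u,v_i\rangle$ this agrees with $\rho^u_t(a)$.

\section{Finite-dimensional filters and their Laplace transforms}

\subsection{The rank of a finite-dimensional filter}

Below, $I$ always denotes a nonempty open interval in $(0,\infty)$.

\begin{definition}\label{def:fdf}
The filter is finite-dimensional if there are an integer $d$ and an interval $I$ with the following property. For each $t\in I$ there is a family $(\Pi_z)$ of probability measures on $M$, indexed by a manifold of dimension at most $d$, such that $z\mapsto\Pi_z(a)$ is locally Lipschitz for each $a\in C_c^\infty(M)$, and $\pi_t$ belongs to the family on an event of positive probability.
\end{definition}

\begin{definition}\label{def:rec}
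A model on $\R^n$ has polynomial growth if $V_0,\dots,V_l,h$ and all their derivatives grow at most polynomially, and $\EE\sup_{t\le T}|X_t|^q<\infty$ for all $q,T>0$. The statistic $\pi_t(h)$ has a finite-dimensional recursive filter if $\pi_t(h)=\gamma(t,z_t)$ almost surely for each $t$ in an interval $I$, where $\gamma$ is smooth and $z_t$ is an observation-adapted solution, on a finite-dimensional manifold, of an equation with smooth coefficients
\[
dz_t=b_0(t,z_t)\,dt+\sum_j b_j(t,z_t)\circ dY^j_t .
\]
\end{definition}

We treat the two notions together. Call a linear space $\calA\subset C^\infty(M)$ a \emph{test space} if either $\calA=C_c^\infty(M)$, or $\calA$ contains $1$, is stable under $L$ and under multiplication by each $h^j$, and $\EE\sup_{t\le T}|a(X_t)|<\infty$ for all $a\in\calA$ and $T>0$. In both cases $\calE$ acts on $\calA$. Consider the condition:
\begin{itemize}
\item[(F)] There are a test space $\calA$, an integer $d$ and an interval $I$ such that, for all $t\in I$ and $a_1,\dots,a_{d+1}\in\calA$, the law of $(\pi_t(a_1),\dots,\pi_t(a_{d+1}))$ is not absolutely continuous.
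\end{itemize}

\begin{lemma}\label{lem:F}
Each of the assumptions (a) and (b) of Main Theorem I implies (F).
\end{lemma}

\begin{proof}
A locally Lipschitz image in $\R^{d+1}$ of a manifold of dimension at most $d$ is a null set. This settles (a), with $\calA=C_c^\infty(M)$.

For (b), let $\calA$ consist of the smooth functions $a$, with all derivatives of polynomial growth, such that $\pi_t(a)=\gamma_a(t,z_t)$ on $I$ for some smooth $\gamma_a$. It contains $1$ and the $h^j$, and it suffices to show that it is a test space. All moments are finite, so every smooth $a$ with derivatives of polynomial growth satisfies the filtering equation \cite[Theorem~8.1]{LS}
\[
d\pi_t(a)=\pi_t(La)\,dt+\sum_j\big(\pi_t(h^ja)-\pi_t(h^j)\pi_t(a)\big)\big(dY^j_t-\pi_t(h^j)\,dt\big).
\]
In particular all the coefficients have continuous versions. For $a\in\calA$, comparison with It\^o's formula for $\gamma_a(t,z_t)$ shows that $h^ja$ and $La$ lie in $\calA$, with
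\[
\gamma_{h^ja}=\gamma_{h^j}\gamma_a+b_j\gamma_a,\qquad
\gamma_{La}=\Big(\partial_t+b_0+\sum_j\big(\tfrac12b_j^2+\gamma_{h^j}b_j\big)\Big)\gamma_a. \qedhere
\]
\end{proof}

For the rest of this section we assume (F) and (H2). The first step passes from almost every observation path to every path with square-integrable derivative. It needs no continuity of the filter in the observation.

\begin{lemma}\label{lem:rank}
For all $t\in I$ and $u\in L^2$, the bilinear form $(v,a)\mapsto\partial_v\rho^u_t(a)$ on $L^2\times\calA$ has rank at most $d+1$.
\end{lemma}

\begin{proof}
Suppose not, fix such $t$ and $u$, and put $q=d+1$. Subtracting a form of rank one lowers the rank by at most one. So there are orthonormal $v_1,\dots,v_q\in L^2([0,t];\R^m)$ and $a_1,\dots,a_q\in\calA$ such that
\[
\calJ(y)=\det\Big(\rho^y_t(1)\,\partial_{v_i}\rho^y_t(a_j)-\rho^y_t(a_j)\,\partial_{v_i}\rho^y_t(1)\Big)_{i,j\le q}
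\]
is nonzero at $y=u$. Complete the $v_i$ to an orthonormal basis and use the coordinates of \eqref{eq:KS}.

Call $y$ good if $\langle\mathbf h,y\rangle$ converges almost surely and $\rho^{y+c}_t(1+\sum_j|a_j|)<\infty$ for every finitely supported sequence $c$. Almost every $y$ is good. Indeed, convergence follows from Fubini's theorem. Finiteness holds for $c=0$ because the mean over $y$ is finite, then for all integer $c$ by quasi-invariance, and then for all $c$ by convexity. For good $y$, the functions $\rho_t^{y+c}(1)$, $\rho_t^{y+c}(a_j)$ and $\calJ(y+c)$ are real analytic in $c\in\R^p$, for every $p$.

Each term of the determinant is a product of $2q$ expectations. Writing it with $2q$ independent copies of $X$ gives
\[
\calJ(y)=\EE\Big[G\,e^{\langle\mathbf h_1+\dots+\mathbf h_{2q},\,y\rangle}\Big]=\int e^{\langle z,y\rangle}\,\nu(dz).
\]
Here $G$ is integrable and does not depend on $y$, and the finite signed measure $\nu$ on $L^2$ is the image of $G\,d\PP$ under $\mathbf h_1+\dots+\mathbf h_{2q}$. The formula holds, with absolute convergence, both for good $y$ and for $y=u$. Hence $\nu\ne0$.

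We claim that $\calJ\ne0$ almost everywhere. By analyticity and Fubini's theorem, for each $p$, almost every zero $y$ of $\calJ$ satisfies $\calJ(y+c)=0$ for all $c\in\R^p$. If the claim failed, one good $y$ would have this property for every $p$. All finite-dimensional marginals of the finite signed measure $e^{\langle z,y\rangle}\nu(dz)$ would then have zero Laplace transform. This measure would vanish, and so would $\nu$. The claim follows.

Thus for almost every $(y_i)_{i>q}$, the analytic map
\[
(y_1,\dots,y_q)\mapsto\big(\rho^y_t(a_j)/\rho^y_t(1)\big)_{j\le q}
\]
has Jacobian $\calJ(y)/\rho_t^y(1)^{2q}\neq0$ almost everywhere, so it pulls null sets back to null sets. By \eqref{eq:KS}, the vector $(\pi_t(a_j))_{j\le q}$ has an absolutely continuous law. This contradicts (F).
\end{proof}

\subsection{The estimation algebra acts by vector fields}

Let $r$ be the largest rank that occurs in Lemma~\ref{lem:rank}. Choose $t_0\in I$, $u_0,v_1,\dots,v_r\in L^2$ and $a_1,\dots,a_r\in\calA$ so that the matrix $(\partial_{v_i}\rho^{u_0}_{t_0}(a_j))$ is invertible. By \eqref{eq:bounds}, its entries are continuous in $(t_0,u_0,v_i)$. We may therefore assume that $u_0$ and the $v_i$ vanish after some time $t_1<t_0$. For $\theta\in\R^r$ put
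\[
u_\theta=u_0+\sum_i\theta_iv_i,\qquad \rho_{t,\theta}=\rho^{u_\theta}_t .
\]
We write $\rho(a)$ for the function $(t,\theta)\mapsto\rho_{t,\theta}(a)$. Let $U$ be an open neighborhood of $(t_0,0)$ on which $t\in I$, $t>t_1$, and $(\partial_{\theta_i}\rho(a_j))$ is invertible. A vector field on $U$ is \emph{vertical} if it has no $\partial_t$ component.

\begin{proposition}\label{prop:fields}
For $a\in\calA$, the function $\rho(a)$ is smooth on $U$ and $\rho(Aa)=\partial_t\rho(a)$. For each $D\in\calI$ there is a unique smooth vertical vector field $\xi_D$ on $U$ such that
\begin{equation}\label{eq:rep}
\rho(Da)=\xi_D\,\rho(a)\qquad(a\in\calA).
\end{equation}
The map $D\mapsto\xi_D$ is a Lie algebra homomorphism, and $\xi_{[A,D]}=[\partial_t,\xi_D]$. The space $\F$ is finite-dimensional.
\end{proposition}

\begin{proof}
Write $Z=Z^{u_\theta}$. For $s>t_1$ we have $dZ_s=-\frac12|h(X_s)|^2Z_s\,ds$. It\^o's formula for $a(X_s)Z_s$ gives $\partial_t\rho(a)=\rho(Aa)$. Here and below the local martingales are martingales, by \eqref{eq:bounds} and the definition of a test space. All $\theta$-derivatives of $\rho(a)$ are continuous in $(t,\theta)$, so smoothness follows by iteration.

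At each point of $U$, maximality of $r$ shows that every functional $\partial_v\rho^{u_\theta}_t$ on $\calA$ is a combination of the $\partial_{\theta_i}\rho_{t,\theta}$. Take $v=\delta^{-1}1_{[t-\delta,t]}e_j$ with $\delta$ small. It\^o's formula for $a(X_s)S^v_sZ_s$ gives
\[
\partial_v\rho^{u_\theta}_t(a)=\frac1\delta\int_{t-\delta}^t\rho_{s,\theta}(h^ja)\,ds+\int_{t-\delta}^t\EE\big[(Aa)(X_s)S^v_sZ_s\big]ds .
\]
Since $\|v\|=\delta^{-1/2}$, the last term is $O(\delta^{1/2})$ by \eqref{eq:bounds}. A finite-dimensional space of functionals is closed under pointwise limits. Hence $a\mapsto\rho_{t,\theta}(h^ja)$ is a combination of the $\partial_{\theta_i}\rho_{t,\theta}$, and its coefficients are smooth by Cramer's rule. This gives $\xi_{h^j}$.

If $D_1,D_2\in\calE$ satisfy \eqref{eq:rep} with vector fields $\xi_1,\xi_2$, then $\rho(D_1D_2a)=\xi_1\rho(D_2a)=\xi_1\xi_2\rho(a)$. So $[D_1,D_2]$ satisfies it with $[\xi_1,\xi_2]$. The bracket of a vertical field with $\partial_t$ or with another vertical field is vertical. This gives $\xi_D$ for all $D\in\calI$. Uniqueness follows from the independence of the $\partial_{\theta_i}\rho$, and it implies the bracket relations.

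Finally, let $f\in\F$ satisfy $\xi_f(t_0,0)=0$. Then $\rho_{t_0,0}(fa)=0$ for all $a\in\calA$. Taking $a=\chi f$ with $0\le\chi\in\calA$ and using (H2), we get $f=0$. So $\dim\F\le r$.
\end{proof}

Fix a norm $\|\cdot\|_\F$ on $\F$, and write $\zeta_f=\xi_{[A,f]}$ for $f\in\F$. Shrink $U$ to a relatively compact product $I_0\times U_0$, so that the coefficients of $\xi_f$ and $\zeta_f$ are bounded by $C\|f\|_\F$. Fix $t_2>t_0$ with $J=[t_0,t_2]\subset I_0$.

\subsection{A transport inequality for the Laplace transform}

\begin{lemma}\label{lem:exp}
The function $\Lambda(t,\theta,f)=\rho_{t,\theta}(e^f)$ is finite and locally bounded on $I_0\times\R^r\times\F$.
\end{lemma}

\begin{proof}
At the point $(t,0)$, equation \eqref{eq:rep} reads
\[
\rho_{t,0}(fa)=\EE[a(X_t)S^v_tZ^{u_0}_t]\qquad(a\in\calA)
\]
for some $v$ with $\|v\|\le C\|f\|_\F$. Take $a=\chi f^{2q-1}$, where $\chi\in\calA$ and $0\le\chi\le1$. H\"older's inequality gives $\rho_{t,0}(\chi f^{2q})\le\EE[(S^v_t)^{2q}Z^{u_0}_t]$. Let $\chi\uparrow1$, divide by $(2q)!$ and sum. We obtain
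\[
\rho_{t,0}(e^f)\le2\rho_{t,0}(\cosh f)\le\EE\big[Z^{u_0+v}_t+Z^{u_0-v}_t\big]\le2e^{(\|u_0\|+\|v\|)^2/2}.
\]
For general $\theta$, the identity $(Z_t^{u_\theta})^2=Z_t^{u_0}Z_t^{u_{2\theta}}$ and the Cauchy--Schwarz inequality give $\rho_{t,\theta}(e^f)^2\le\rho_{t,0}(e^{2f})\,\rho_{t,2\theta}(1)$.
\end{proof}

\begin{lemma}\label{lem:transport}
The function $\Lambda$ is $C^1$ on $U\times\F$, and
\begin{equation}\label{eq:transport}
\partial_t\Lambda-\zeta_f\Lambda+\tfrac12\rho(e^fQf)=-\tfrac12\rho(|h|^2e^f)\le0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be a polynomial in elements of $\F$, possibly constant. Then $|P|$ is bounded by a finite sum of exponentials of elements of $\F$. We have
\begin{equation}\label{eq:poly}
\rho(fP)=\xi_f\,\rho(P)\qquad(f\in\F).
\end{equation}
If $1\in\calA$, this is \eqref{eq:rep}. If $\calA=C_c^\infty(M)$, apply \eqref{eq:rep} to $\chi P$ and let $\chi\uparrow1$, using Lemma~\ref{lem:exp} and the last bound in \eqref{eq:bounds}.

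Let $\Psi=\rho(1)=\EE Z^{u_\theta}_t$. All its $\theta$-derivatives are continuous. By Tonelli's theorem and \eqref{eq:poly},
\[
\partial_t\Psi=-\tfrac12\rho(|h|^2)=-\tfrac12\sum_j\xi_{h^j}^2\Psi
\]
holds in integrated form. Hence $\Psi$ is smooth on $U$, and so is $\rho(f^q)=\xi_f^q\Psi$.

By Proposition~\ref{prop:fields} and \eqref{eq:brackets}, $[\partial_t,\xi_f]=\zeta_f$, $[\zeta_f,\xi_f]=\xi_{Qf}$ and $[\xi_{Qf},\xi_f]=0$. Therefore
\[
\xi_f^q\,\partial_t=\partial_t\,\xi_f^q-q\,\zeta_f\,\xi_f^{q-1}+\binom q2\xi_{Qf}\,\xi_f^{q-2}.
\]
Applied to $\Psi$, this says
\[
-\tfrac12\rho(|h|^2f^q)=\partial_t\rho(f^q)-q\,\zeta_f\rho(f^{q-1})+\binom q2\rho(f^{q-2}Qf).
\]
Now $|f|^q/q!\le2^{-q}(e^{2f}+e^{-2f})$. By Lemma~\ref{lem:exp} and \eqref{eq:bounds}, the series $\Lambda=\sum_q\rho(f^q)/q!$ converges locally uniformly together with its first derivatives in $\theta$ and $f$. The last display gives the same for the derivative in $t$. Dividing it by $q!$ and summing yields \eqref{eq:transport}.
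\end{proof}

For $t\in J$ and $f\in\F$ define
\[
w_t(f)=\log\rho_{t,0}(e^f),\qquad \mu_{t,f}=e^{f-w_t(f)}\rho_{t,0}.
\]
So $\mu_{t,f}$ is a probability measure on $M$, and the derivative of $w_t$ at $f$ in the direction $f_1$ is $\mu_{t,f}(f_1)$. By (H2) and continuity of paths, $\inf_{t\in J}\rho_{t,0}(O)>0$ for every nonempty open set $O$. Convergence in $\F$ is locally uniform on $M$. Hence, if $f_\lambda/\lambda\to f$ in $\F$ as $\lambda\to\infty$ and $t_\lambda\in J$, then
\begin{equation}\label{eq:laplace}
\liminf_{\lambda\to\infty}\lambda^{-1}w_{t_\lambda}(f_\lambda)\ge\sup_Mf .
\end{equation}

\begin{proposition}\label{prop:key}
There are constants $C_0,C_1>0$ with the following properties. For $t\in J$ and $f\in\F$, the number $C_0+\mu_{t,f}(f)-w_t(f)$ is nonnegative; denote its square root by $R_t(f)$. If $f=f^\flat+f^\sharp$ in $\F$ with $Qf^\flat=0$, then
\begin{equation}\label{eq:key}
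\partial_tw_t(f)+\mu_{t,f}\big(\tfrac12Qf-Lf^\flat\big)\le C_1\|f^\sharp\|_\F\,R_t(f).
\end{equation}
\end{proposition}

\begin{proof}
Choose $C_0$ with $\frac12\|u_\theta\|^2\le C_0(1+|\theta|^2)$. Let $\tilde\EE$ be expectation under the probability $e^{f(X_t)-w_t(f)}Z^{u_0}_t\,d\PP$. The $\theta$-gradient $b$ of $\log\Lambda$ at $(t,0,f)$ has components $b_i=\tilde\EE S^{v_i}_t$. For every $\theta\in\R^r$, Jensen's inequality gives the usual entropy bound
\[
\theta\cdot b-\mu_{t,f}(f)+w_t(f)\le\log\tilde\EE\exp\Big(\sum_i\theta_iS^{v_i}_t-f(X_t)+w_t(f)\Big)=\log\EE Z^{u_\theta}_t\le C_0(1+|\theta|^2).
\]
The choice $\theta=0$ proves the first assertion, and $\theta=b/(2C_0)$ gives $|b|^2\le4C_0R_t(f)^2$.

Since $[A,f^\flat]=Lf^\flat\in\F$, summing \eqref{eq:poly} gives $\zeta_{f^\flat}\Lambda=\rho(e^fLf^\flat)$. At $\theta=0$ we also have $|\zeta_{f^\sharp}\log\Lambda|\le C\|f^\sharp\|_\F|b|$. Now divide \eqref{eq:transport} by $\Lambda$ and set $\theta=0$.
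\end{proof}

\section{Nonexistence of finite-dimensional filters}\label{sec:non}

Main Theorem I will follow from the next statement.

\begin{theorem}\label{thm:cone}
Assume (H1), (H2) and (F). Then every nonnegative function in $\F$ is constant.
\end{theorem}

Let $K=\{f\in\F:f\ge0\}$, so that $Q\F\subset K$. Define linear subspaces
\[
\F_0=\F,\qquad \F_{j+1}=\{f\in\F_j:Q(L^jf)=0\}.
\]
By \eqref{eq:brackets}, $L^i$ maps $\F_j$ into $\F$ for $i\le j$. We will show that $K\subset\F_j$ for all $j$. When $L$ is non-degenerate, $\F_1$ consists of constants, and only the case $j=0$ of the argument is needed. We first prove two lemmas.

\begin{lemma}\label{lem:idem}
If $\phi\in\F$ and $Q\phi=2\phi$, then $\phi=0$.
\end{lemma}

\begin{proof}
We have $\phi\ge0$. For $\lambda>0$ and $t\in J$, write $\mu=\mu_{t,\lambda\phi}$ and $R=R_t(\lambda\phi)$. Below, $C$ denotes constants independent of $t$ and $\lambda$. Since $w_t(\lambda\phi)\ge w_t(0)\ge-C$, we have $R^2\le\lambda\mu(\phi)+C$. By \eqref{eq:key} with $f^\flat=0$,
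\[
\partial_tw_t(\lambda\phi)+\lambda^2\mu(\phi)\le C\lambda R\le\tfrac12\lambda R^2+C\lambda\le\tfrac12\lambda^2\mu(\phi)+C\lambda .
\]
Take $\lambda(t)=2/(t_2-t)$, so that $\dot\lambda=\lambda^2/2$. Then $\frac{d}{dt}w_t(\lambda(t)\phi)\le C\lambda(t)$. Hence $w_t(\lambda(t)\phi)\le C\log\lambda(t)+C$ as $t\uparrow t_2$. By \eqref{eq:laplace}, $\sup\phi\le0$.
\end{proof}

\begin{lemma}[Maximum principle]\label{lem:max}
Suppose $K\subset\F_j$, and let $\phi\in K$. Let $c_0(s),\dots,c_j(s)\in\F_j$ be the solution of
\begin{equation}\label{eq:riccati}
\begin{aligned}
c_0'&=\tfrac12Q(L^jc_j),& c_0(0)&=-\phi,\\
c_i'&=-c_{i-1},& c_i(0)&=0\qquad(1\le i\le j).
\end{aligned}
\end{equation}
Then $c_0(s)\le0$ on $M$ for all $s\ge0$ in the interval of existence.
\end{lemma}

\begin{proof}
The system is a polynomial differential equation on $\F_j^{j+1}$, because $Q\F\subset K\subset\F_j$. Fix $s>0$ in the interval of existence. Let $\tau>0$ be small and put $\lambda=\tau^{-2j-1}$. For $t=t_0+\tau\sigma\in J$ with $0\le\sigma\le s$, define
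\[
f^\flat=\lambda\sum_{i<j}\tau^iL^ic_i(\sigma),\qquad f^\sharp=\lambda\tau^jL^jc_j(\sigma),\qquad f=f^\flat+f^\sharp .
\]
Then $Qf^\flat=0$ and $Qf=\lambda^2\tau^{2j}Q(L^jc_j)=\lambda\tau^{-1}Q(L^jc_j)$. With a dot for $d/dt$, equation \eqref{eq:riccati} gives
\begin{equation}\label{eq:fdot}
\dot f=\tfrac12Qf-Lf^\flat,\qquad \|f^\sharp\|_\F^2\le C\lambda/\tau,
\end{equation}
where $C$ does not depend on $\tau$.

To absorb the entropy in \eqref{eq:key} we let an exponent vary in time, as in Gross's proof of hypercontractivity \cite{Gross}. Put $p=2-\sigma/s\in[1,2]$, so that $\dot p=-1/(s\tau)$. Write $\mu=\mu_{t,pf}$ and $R=R_t(pf)$. Then
\[
\frac{d}{dt}\,\frac{w_t(pf)}{p}=\frac{\dot p}{p^2}\,(R^2-C_0)+\frac1p(\partial_tw_t)(pf)+\mu(\dot f).
\]
By \eqref{eq:key} applied to $pf$, and by \eqref{eq:fdot}, the last two terms add up to at most
\[
\frac{1-p}{2}\,\mu(Qf)+C_1\|f^\sharp\|_\F R\le C_1\|f^\sharp\|_\F R .
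\]
Therefore
\[
\frac{d}{dt}\,\frac{w_t(pf)}{p}\le\frac{C_0}{s\tau}-\frac{R^2}{4s\tau}+C_1\|f^\sharp\|_\F R\le\frac{C_0}{s\tau}+C_1^2s\tau\|f^\sharp\|_\F^2\le\frac{C_0}{s\tau}+C\lambda .
\]
Integrate over $[t_0,t_0+s\tau]$. Since $f(t_0)=-\lambda\phi\le0$, we get
\[
w_{t_0+s\tau}\big(f(t_0+s\tau)\big)\le\tfrac12w_{t_0}(0)+C_0+C\lambda\tau .
\]
As $\tau\to0$, the right side is $o(\lambda)$ and $f(t_0+s\tau)/\lambda\to c_0(s)$. By \eqref{eq:laplace}, $\sup c_0(s)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
We may assume $K\ne\{0\}$. Suppose that $K\subset\F_j$, which is true for $j=0$. We show that $K\subset\F_{j+1}$.

The linear form $\rho_{t_0,0}$ is positive on $K\setminus\{0\}$, so the closed convex cone $K$ has the compact base $\{f\in K:\rho_{t_0,0}(f)=1\}$. By Straszewicz's theorem, a compact convex set in finite dimensions is the closed convex hull of its exposed points \cite[Section~18]{Rock}. Since $\F_{j+1}$ is a linear subspace, it suffices to show that it contains each exposed point $\phi$ of the base. For such a point there is a linear form $\ell$ on $\F$ with
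\[
\ell\ge0\ \text{ on }K,\qquad K\cap\ker\ell=\R_+\phi .
\]

The solution of \eqref{eq:riccati} satisfies $c_j(s)=(-1)^{j+1}s^j\phi/j!+O(s^{j+1})$, and hence
\[
c_0(s)=-\phi+\frac{s^{2j+1}}{2(2j+1)(j!)^2}\,Q(L^j\phi)+O(s^{2j+2}).
\]
By Lemma~\ref{lem:max}, $\ell(c_0(s))\le0$ for small $s>0$. So $\ell(Q(L^j\phi))\le0$. But $Q(L^j\phi)\in K$, and therefore
\[
Q(L^j\phi)=\kappa\phi\quad\text{for some }\kappa\ge0 .
\]

Suppose $\kappa>0$. If $j=0$, the function $2\phi/\kappa$ contradicts Lemma~\ref{lem:idem}. If $j\ge1$, the solution of \eqref{eq:riccati} is $c_i=\alpha_i(s)\phi$, where
\[
\alpha_0'=\tfrac\kappa2\alpha_j^2,\quad\alpha_0(0)=-1,\qquad \alpha_i'=-\alpha_{i-1},\quad\alpha_i(0)=0\quad(1\le i\le j).
\]
By Lemma~\ref{lem:max}, $-1\le\alpha_0\le0$ as long as the solution exists, so it exists for all $s\ge0$. The function $(-1)^{j+1}\alpha_j$ is the $j$-fold integral of $-\alpha_0$, so it is positive and nondecreasing for $s>0$. Thus $\alpha_0'$ is bounded below by a positive constant on $[1,\infty)$, which contradicts $\alpha_0\le0$. Hence $\kappa=0$ and $\phi\in\F_{j+1}$.

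We have shown that $K\subset\F_\infty:=\bigcap_j\F_j$. The space $\F_\infty$ is annihilated by $V_1,\dots,V_l$, and it is stable under $V_0$, which agrees with $L$ on it. So the vector fields that annihilate $\F_\infty$ form a Lie algebra that contains $V_1,\dots,V_l$ and is stable under brackets with $V_0$. By (H1) and connectedness, $\F_\infty$ consists of constants.
\end{proof}

\begin{proof}[Proof of Main Theorem I]
By Lemma~\ref{lem:F}, Theorem~\ref{thm:cone} applies. For a function $f\in\calE$ we have $Qf\in K$, so $Qf$ is constant. Polarization gives the first assertion.

Let $f\in\F$ be non-constant. Then $f\in\F_j\setminus\F_{j+1}$ for some $j$, and $Q(L^jf)$ is a nonzero constant in $\F$. So $c\pm f\in\F$ for all $c\in\R$, and none of these functions is nonnegative. Thus $f$ is unbounded above and below.

It remains to recall why a smooth $f$ on Euclidean space with $|\grad f|=1$ is affine. It is $1$-Lipschitz and increases at unit rate along its unit-speed gradient curves, so these are straight lines. With $e=\grad f(0)$ we get $|f(x)-f(0)-s|\le|x-se|$ for all $x$ and all $s\in\R$. Letting $s\to\pm\infty$ gives $f(x)=f(0)+\langle e,x\rangle$.
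\end{proof}

\begin{remark}
The degenerate case includes position measurements of a mechanical system. Let $dq=p\,dt$, $dp=b(q,p)\,dt+dW$ on $\R^k\times\R^k$, with $b$ smooth and no explosion, and let $h=h(q)$. Then (H1) holds, and (H2) follows from the support theorem. Here $Qh^i=0$, so $Lh^i=p\cdot\grad h^i$ lies in $\F$, and $Q(Lh^i)=|\grad h^i|^2$. A finite-dimensional filter again forces $h$ to be affine.
\end{remark}

\section{Finite-dimensional filters on complete manifolds}

\subsection{The observation functions that occur}

\begin{proof}[Proof of Main Theorem II]
Main Theorem I gives $1)\Rightarrow2)$, and $3)\Rightarrow2)$ is clear.

Assume 2), and let $k$ be the rank of the constant Gram matrix. There are linear combinations $x_1,\dots,x_k$ of the $h^i$ with orthonormal gradients, and $h$ is an injective affine function of $\Phi=(x_1,\dots,x_k)$. For $a\in\R^k$, the field $\sum a_i\grad x_i$ has constant length, so it is complete. Its time-one map $T_a$ satisfies $\Phi\circ T_a=\Phi+a$. With $N=\Phi^{-1}(0)$, the map $(a,y)\mapsto T_a(y)$ is a diffeomorphism $\R^k\times N\to M$, with inverse $z\mapsto(\Phi(z),T_{-\Phi(z)}z)$. This is the standard argument of \cite{Hermann}. It proves 3) and the last assertion.

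To prove 1), we construct a stationary diffusion whose time reversal projects to an Ornstein--Uhlenbeck process. On $\R^k\times N$ we have $\grad x_i=\partial_i+b_i$ with $b_i$ tangent to $N$. Let $\mu$ be the product of the standard Gaussian measure on $\R^k$ and a smooth positive probability measure $\nu$ on $N$, to be chosen. Define
\[
\beta\varphi=\frac12\sum_i\dive_\mu\big((b_i\varphi)\,\partial_i-(\partial_i\varphi)\,b_i\big),\qquad
L=\tfrac12\dive_\mu\grad-\beta,\qquad \hat L=\tfrac12\dive_\mu\grad+\beta .
\]
The second-order terms in $\beta$ cancel, so $\beta$ is a vector field, and it is formally skew-adjoint in $L^2(\mu)$. Thus $L$ and $\hat L$ have the form $\frac12\Delta_g+F$ and are formal adjoints of each other. If $\varphi$ depends only on $x$, then
\begin{equation}\label{eq:OU}
\hat L\varphi=\frac12\dive_\mu\Big(\sum_i(\partial_i\varphi)\,\partial_i\Big)=\frac12\sum_i(\partial_i^2\varphi-x_i\partial_i\varphi).
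\end{equation}

We choose $\nu$ to prevent explosion. Let $\varrho\colon N\to[0,\infty)$ be smooth and proper. For integers $q\ge1$, let $\chi_q$ be a smooth function of $\varrho$ with values in $[0,1]$, equal to $1$ for $\varrho\le3q$ and to $0$ for $\varrho\ge3q+1$. Take $\nu$ proportional to $\kappa(\varrho)\nu_0$. Here $\nu_0$ is a fixed smooth positive finite measure, and $0<\kappa\le1$ is smooth and equal to a constant $\varepsilon_q$ near $[3q,3q+1]$. The function $\hat L\chi_q$ is supported in $\{3q\le\varrho\le3q+1\}$ and does not depend on $\kappa$. By taking the $\varepsilon_q$ small enough we obtain
\begin{equation}\label{eq:cutoff}
\int_{|x|\le q}|\hat L\chi_q|\,d\mu\longrightarrow0 .
\end{equation}

Let $P_t$ and $\hat P_t$ be the minimal semigroups of $L$ and $\hat L$. They are increasing limits of Dirichlet semigroups on smooth relatively compact domains, so they are in duality with respect to $\mu$. In particular $\mu\hat P_t\le\mu$. Start the $\hat L$-diffusion $\hat X$ with law $\mu$. By \eqref{eq:OU}, its $x$-component is an Ornstein--Uhlenbeck process up to explosion, so it stays bounded on bounded time intervals. Apply Dynkin's formula to $1-\chi_q$, stopped on leaving the relatively compact set $\{|x|<R,\ \varrho<3q+2\}$. The probability that $\hat X$ explodes before time $t$ with $\sup|x|<R$ is then at most
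\[
\mu(1-\chi_q)+t\int_{|x|\le R}|\hat L\chi_q|\,d\mu ,
\]
which tends to zero by \eqref{eq:cutoff}. So $\hat X$ does not explode. By duality $\mu(P_t1)=\mu(\hat P_t1)=1$. Hence the $L$-diffusion $X$ with $\pi_0=\mu$ does not explode, and $(X_{t-s})_{s\le t}$ has the law of $(\hat X_s)_{s\le t}$.

Given $\hat X_0=(x,y)$, the law of the path $\Phi(\hat X)$ does not depend on $y$. Since $\mu$ is a product, the $N$-component of $X_t$ is independent of $(\Phi(X_s),B_s)_{s\le t}$. Moreover $\Phi(X)$ is a stationary Ornstein--Uhlenbeck process, and $h$ is an affine function of it. Therefore $\pi_t$ is the product of $\nu$ and the Gaussian measure given by the Kalman--Bucy filter. Its covariance is deterministic, so $\pi_t$ lies in a smooth $k$-parameter family.
\end{proof}

\begin{remark}\label{rem:examples}
The product structure need not be isometric, and the estimation algebra need not be finite-dimensional. On the hyperbolic plane with metric $dx^2+e^{2x}dy^2$, the Busemann function $h=x$ has unit gradient, so Main Theorem II applies. Along a suitable geodesic $h$ equals $\log\cosh s$. The symbol of order $j$ of $\mathrm{ad}_A^jh$ is the $j$th derivative of $h$ along geodesics. Hence $\calE$ contains operators of every order, for every drift.

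A Euclidean example is $h=x$ on $\R^3$, with standard Gaussian initial law and
\[
L=\tfrac12\Delta-\tfrac12(x\partial_x+y_1\partial_{y_1}+y_2\partial_{y_2})+(\tanh x)\,T,\qquad T=y_1\partial_{y_2}-y_2\partial_{y_1}.
\]
Given the path of $x$, the vector $(y_1,y_2)$ is standard Gaussian at each time, so the filter has one parameter. But $\calE$ contains $\partial_x$ and the linearly independent operators $\tanh^{(j)}(x)\,T$ for $j\ge1$.
\end{remark}

\subsection{The case of maximal rank}

\begin{proof}[Proof of Main Theorem III]
Suppose the filter is finite-dimensional. By Main Theorem I, $\calE$ contains functions $x_1,\dots,x_n$ with orthonormal gradients. As in the previous proof, $M\cong\R^n\times N$, where now $N$ is a point. So $(x_1,\dots,x_n)$ is an isometry onto $\R^n$. Every function in $\calE$ has a gradient of constant length and is therefore affine.

The following brackets are those of the classification of estimation algebras \cite{YauHu}, but we do not need $\dim\calE<\infty$. Put $D_i=[A,x_i]=\partial_i+F_i$, so that $A=\frac12\sum_iD_i^2-\frac12\eta$. The functions $\omega_{ij}=[D_i,D_j]=\partial_iF_j-\partial_jF_i$ lie in $\calE$, so they are affine. We compute
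\begin{align}
[A,D_j]&=\sum_i\big(\omega_{ij}D_i+\tfrac12\partial_i\omega_{ij}\big)+\tfrac12\partial_j\eta,\label{eq:ADj}\\
[D_k,[A,D_j]]&=\sum_i(\partial_k\omega_{ij})D_i-\sum_i\omega_{ij}\omega_{ik}+\tfrac12\partial_j\partial_k\eta.\notag
\end{align}
Hence $\frac12\partial_j\partial_k\eta-\sum_i\omega_{ij}\omega_{ik}$ lies in $\calE$ and is affine. So $\eta$ is a polynomial of degree at most four. If $\eta_4$ is its quartic part and $\Omega(x)$ is the linear part of $(\omega_{ij})$, then
\[
\Hess\eta_4(x)(v,v)=2|\Omega(x)v|^2\qquad(x,v\in\R^n).
\]

This forces $\Omega=0$, as in the Hessian non-decomposition theorem of \cite{YWW}. Here is a short proof. Euler's identity gives $\eta_4(x)=\frac16|\Omega(x)x|^2\ge0$. Let $x$ maximize $\eta_4$ on the unit sphere, and put $v=\Omega(x)x$. By skew-symmetry, $v\perp x$ and $\langle\Omega(x)v,x\rangle=-|v|^2$. The second-order condition at the maximum gives
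\[
2|v|^4\le2|\Omega(x)v|^2=\Hess\eta_4(x)(v,v)\le4\eta_4(x)|v|^2=\tfrac23|v|^4 .
\]
So $v=0$, whence $\eta_4=0$ and $\Omega=0$. Thus the $\omega_{ij}$ are constant, and $F=\grad\psi+\Theta x$ by the Poincar\'e lemma. By \eqref{eq:ADj}, each $\partial_j\eta$ lies in $\calE$, so $\eta$ has degree at most two.

The converse is the classical construction \cite{Benes,HP,Yau94}, which we recall in the form needed here. Let $\tilde X$ solve $d\tilde X=\Theta\tilde X\,dt+dW$ with initial law $\pi_0$. Neither $X$ nor $\tilde X$ explodes. By Girsanov's theorem and It\^o's formula, the law of $(X_s)_{s\le t}$ under the finite measure $Z^0_t\,d\PP$ has density
\[
\exp\Big(\psi(\tilde X_t)-\psi(\tilde X_0)-\frac12\int_0^t\big(\eta(\tilde X_s)-|\Theta\tilde X_s|^2\big)ds\Big)
\]
with respect to the law of $\tilde X$. Given the endpoints, this reweights a Gaussian bridge by an integrable exponential of a quadratic polynomial. The result is Gaussian, with mean affine in the endpoints and covariance independent of them. So under this measure, normalized, $X$ is the sum of a linear function of $(X_0,X_t)$ and an independent process. Since $h$ is affine, the contribution of the independent process cancels in \eqref{eq:KS}, and
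\[
\pi_t(a)=\frac{\EE\big[a(X_t)\,e^{z\cdot(X_0,X_t)}Z^0_t\big]}{\EE\big[e^{z\cdot(X_0,X_t)}Z^0_t\big]}\bigg|_{z=z(Y)},
\]
where $z(Y)\in\R^{2n}$ is a vector of Wiener integrals. The law of $z(Y)$ is equivalent to Lebesgue measure on a linear subspace. The denominator is finite almost everywhere on that subspace, hence everywhere on it by convexity. So $\pi_t$ lies in a smooth family with at most $2n$ parameters.
\end{proof}

\section{Conclusion}

For a non-explosive H\"ormander diffusion with full support, observed in independent white noise, a finite-dimensional filter for even one initial law forces every $\Gamma(h^i,h^j)$ to be constant. For non-degenerate diffusions with a complete metric, this determines exactly which observation functions and which manifolds occur, and in maximal rank it determines the whole system. We have not classified the drifts in non-maximal rank. Remark~\ref{rem:examples} shows that such a classification must include systems whose estimation algebra is infinite-dimensional.

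\end{document}
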